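# A short proof of the optimality of max-balanced Hungarian scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hungarian scaling uses diagonal scalings and a row permutation to bring a matrix to a form whose diagonal entries have modulus 1 and whose other entries have modulus at most 1. Hook, Pestana, Tisseur, and Hogg show that, if this form is also max-balanced, then no other scaling and reordering is more diagonally dominant in the $p$-norm sense as $p\to\infty$. We give a short, self-contained proof of their theorem, including its equality cases. The proof merges the Hungarian and max-balancing conditions into one inequality that is invariant under row permutations, and applies it to one pair of level sets. Irreducibility, of the scaled matrix, is needed only to conclude that a tie in both the row and the column measure forces a scalar multiple, up to signs and row order. We also make three corrections to the published wording of the equality cases, and show by example that each is necessary.

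**Key words.** diagonal scaling, Hungarian scaling, max-balancing, diagonal dominance, optimal assignment

**AMS subject classifications.** 65F35, 15A12, 15A60

## 1. Introduction

A matrix $H\in\mathbb C^{n\times n}$ is called *Hungarian* if $|h_{ij}|\le 1$ and $|h_{ii}|=1$ for all $i,j$. Before a sparse linear system with coefficient matrix $A$ is solved, $A$ is often replaced by a Hungarian matrix of the form

$$H=PD_1AD_2, \tag{1.1}$$

where $P$ is a permutation matrix and $D_1,D_2$ are real nonsingular diagonal matrices. Such an $H$ is a *Hungarian scaling and reordering* of $A$.

Olschowka and Neumaier [4] use this transformation to limit pivoting in Gaussian elimination. Duff and Koster [2] compute it efficiently for sparse matrices, and Benzi, Haws, and Tůma [1] demonstrate its value for preconditioned iterative methods.

Schneider and Schneider [6] study a different normalization, max-balancing, and prove that every irreducible nonnegative matrix can be max-balanced by a diagonal similarity. Rothblum, Schneider, and Schneider [5, Thm. 8] show that this similarity lexicographically minimizes the list of entries sorted in decreasing order.

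Hook, Pestana, Tisseur, and Hogg [3] combine the two normalizations. Their main theorem [3, Thm. 3.8] says that a max-balanced Hungarian scaling of $A$ is at least as diagonally dominant as any given competitor $PD_1AD_2$, in a $p$-norm measure with $p$ sufficiently large. It also identifies the competitors that tie. Their proof, the only earlier one that we know of, is a reduction to diagonal similarity. It first disposes of competitors that do not become Hungarian when their rows are normalized, and then uses the fact that changing the optimal assignment preserves max-balance. It next invokes the theorem of [5], through a lemma that converts lexicographic order into $p$-norm inequalities, and finishes with a path argument for equality.

Can the two-sided problem be solved directly, without this reduction and without the theorem of [5]? We show that it can, provided that the rows and the columns of the matrix are cut by different sets. The resulting inequality, Lemma 3.1, does not depend on the order of the rows. One argument, Lemma 3.2, therefore covers optimal and nonoptimal permutations, row and column dominance, and the case of equality.

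Two ingredients come from earlier work. The proof of Lemma 3.1 adapts an observation made in the proof of [3, Thm. 3.7], which amounts to the case of row and column sets of equal size. Cutting along a level set of the scaling vector is a familiar device in the theory of max-balancing [5, 6]. Our contribution is to use separate level sets for rows and columns, which makes the reduction unnecessary. No result of these papers is assumed in our proofs.

Section 2 gives the definitions. In section 3 we prove the two lemmas and then the main result, Theorem 3.4. Its equality cases differ in three details from those printed in [3], for reasons that we give in section 3.3.

## 2. Scalings, assignments, and diagonal dominance

For $X\in\mathbb C^{n\times n}$ we write $|X|=(|x_{ij}|)$ and, for $p\in[1,\infty)$,

$$\|X\|_{F_p}^p=\sum_{i,j=1}^n|x_{ij}|^p .$$

A *positive scaling* of $X$ is a matrix $D_1XD_2$, where $D_1,D_2$ are diagonal with positive diagonal entries.

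For a permutation $\pi$ of $\{1,\dots,n\}$, let $P_\pi$ be the permutation matrix such that row $i$ of $P_\pi X$ is row $\pi(i)$ of $X$. Thus $P_\sigma P_\pi=P_{\pi\circ\sigma}$. We call $\pi$ an *optimal assignment* of $A$ if it maximizes $\prod_j|a_{\pi(j)j}|$.

Following [3], we measure row diagonal dominance by

$$\Delta_p(X)=\Bigg(\sum_{i=1}^n\sum_{j\ne i}\frac{|x_{ij}|^p}{|x_{ii}|^p}\Bigg)^{1/p}, \tag{2.1}$$

with $\Delta_p(X)=+\infty$ if a diagonal entry of $X$ is zero. Column diagonal dominance is measured by $\Delta_p(X^T)$. We write $X\prec_\Delta Y$ if $\Delta_p(X)<\Delta_p(Y)$ for all sufficiently large $p$. The threshold for $p$ may depend on $X$ and $Y$.

## 3. Max-balancing

For $\mathcal I,\mathcal J\subseteq\{1,\dots,n\}$ let

$$X[\mathcal I,\mathcal J]=\max\{|x_{ij}|: i\in\mathcal I,\ j\in\mathcal J\},$$

where the maximum of the empty set is $0$, and let $\mathcal J^c$ denote the complement of $\mathcal J$. The matrix $X$ is *max-balanced* if

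$$X[\mathcal J^c,\mathcal J]=X[\mathcal J,\mathcal J^c]\quad\text{for all }\mathcal J. \tag{3.1}$$

### 3.1. Properties of reordered max-balanced Hungarian matrices

We begin by merging (3.1) with the Hungarian property.

**Lemma 3.1 (two-sided cuts).** *Let $M$ be max-balanced and Hungarian, and let $W=P|M|$ for any permutation matrix $P$. Then*

$$W[\mathcal I^c,\mathcal J]\le W[\mathcal I,\mathcal J^c]\quad\text{whenever }\#\mathcal I\ge\#\mathcal J. \tag{3.2}$$

*In particular, $W$ is max-balanced.*

*Proof.* Permuting the rows only replaces $\mathcal I$ by another set of the same size, so it suffices to prove (3.2) for $W=|M|$. If $\mathcal I=\mathcal J$, use (3.1). Otherwise there exists $i\in\mathcal I\setminus\mathcal J$, so the right-hand side is at least $|m_{ii}|=1$, while the left-hand side is at most $1$. For the last assertion, apply (3.2) to the pairs $(\mathcal J,\mathcal J)$ and $(\mathcal J^c,\mathcal J^c)$. ∎

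The next proof shows that a scaling of $W$ to unit diagonal cannot decrease one entry without increasing another that was at least as large.

**Lemma 3.2.** *Let $W$ be as in Lemma 3.1, and let $C\neq W$ be a positive scaling of $W$ with unit diagonal. Then $\|C\|_{F_p}>\|W\|_{F_p}$ for all sufficiently large $p$.*

*Proof.* Write $c_{ij}=w_{ij}y_j/x_i$ with positive vectors $x,y$. Since $c_{ii}=1$, we have $x_i=w_{ii}y_i\le y_i$ for all $i$.

Among the positions at which $C$ and $W$ differ, choose $(k,\ell)$ with $w:=w_{k\ell}$ as large as possible. Scaling preserves zeros, so $w>0$. We claim that the choice can be made with $c_{k\ell}>w$. Suppose that $c_{k\ell}<w$, that is, $y_\ell<x_k$, and set

$$\mathcal I=\{i: x_i\le y_\ell\},\qquad \mathcal J=\{j:y_j\le y_\ell\}.$$

Then $\mathcal J\subseteq\mathcal I$, $k\in\mathcal I^c$, and $\ell\in\mathcal J$. By (3.2) there exist $i\in\mathcal I$ and $j\in\mathcal J^c$ with $w_{ij}\ge w$. Since $x_i\le y_\ell<y_j$, we have $c_{ij}>w_{ij}$. The maximality of $w$ gives $w_{ij}=w$, so replacing $(k,\ell)$ by $(i,j)$ proves the claim.

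Cancelling the entries at which $C$ and $W$ agree, we obtain

$$\|C\|_{F_p}^p-\|W\|_{F_p}^p\ \ge\ c_{k\ell}^p-n^2w^p\ >\ 0\qquad\text{for }\ p>\frac{2\log n}{\log(c_{k\ell}/w)}. \tag{3.3}$$

∎

When $W=|M|$, the vectors $x$ and $y$ coincide, and Lemma 3.2 becomes the Hungarian case of [5, Thm. 8], in the form given in [3, Cor. 3.5]. As the proof shows, it is no harder to allow an arbitrary row permutation.

**Example 3.3.** Let $W$ be the max-balanced Hungarian matrix of [3, Ex. 3.11], and take $x=y=[1,1,e^{5/4}]^T$, so that

$$W=\begin{bmatrix}1&e^{-1/2}&e^{-9/4}\\ e^{-1/2}&1&e^{-15/4}\\ 0&e^{-9/4}&1\end{bmatrix},\qquad
C=\begin{bmatrix}1&e^{-1/2}&e^{-1}\\ e^{-1/2}&1&e^{-5/2}\\ 0&e^{-7/2}&1\end{bmatrix}.$$

Here $w=e^{-9/4}$. The decrease at position $(3,2)$ gives $\mathcal I=\mathcal J=\{1,2\}$, and (3.2) locates the increase at position $(1,3)$. By (3.3), $\|C\|_{F_p}>\|W\|_{F_p}$ for all $p>\frac85\log3\approx1.76$.

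### 3.2. Optimality of max-balanced Hungarian scalings

We can now prove the main theorem. As in [3, Thm. 3.8], the max-balanced Hungarian scaling $M$ is given.

**Theorem 3.4.** *Let $A\in\mathbb C^{n\times n}$ and $u,v\in\mathbb R^n$, and suppose that*

$$M=P_\pi\operatorname{diag}(e^{-u})\,A\operatorname{diag}(e^{-v})$$

*is max-balanced and Hungarian. For any permutation $\varpi$ and any nonsingular diagonal $D_1,D_2\in\mathbb R^{n\times n}$, let*

$$B=P_\varpi D_1AD_2,\qquad N=P_{\pi^{-1}\circ\varpi}M,\qquad T=\operatorname{diag}(|b_{11}|,\dots,|b_{nn}|).$$

(a) *$M\prec_\Delta B$ unless $\varpi$ is an optimal assignment of $A$ and $|B|=T|N|$, in which case $\Delta_p(B)=\Delta_p(M)$ for all $p$.*

(b) *$M^T\prec_\Delta B^T$ unless $\varpi$ is an optimal assignment of $A$ and $|B|=|N|T$, in which case $\Delta_p(B^T)=\Delta_p(M^T)$ for all $p$.*

(c) *If neither $M\prec_\Delta B$ nor $M^T\prec_\Delta B^T$, then $T$ commutes with $M$. If in addition $M$ is irreducible, then $|B|=\alpha|N|$ for some $\alpha>0$.*

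*Whenever $\varpi$ is an optimal assignment, $N$ is a max-balanced Hungarian scaling and reordering of $A$. If $D_1,D_2$ have positive diagonals, then the identities in* (a)–(c) *hold with $B,N$ in place of $|B|,|N|$.*

*Proof.* Put $W=|N|$. Since $N=P_\varpi\operatorname{diag}(e^{-u})A\operatorname{diag}(e^{-v})$, the matrix $|B|$ is a positive scaling of $W$, and

$$\frac{\prod_j|a_{\varpi(j)j}|}{\prod_j|a_{\pi(j)j}|}=\frac{\prod_jw_{jj}}{\prod_j|m_{jj}|}=\prod_jw_{jj}.$$

Each $w_{jj}$ is at most $1$, whatever $\varpi$ is. Hence $\varpi$ is optimal exactly when $W$ has unit diagonal. In that case $N$ is Hungarian, and it is max-balanced by Lemma 3.1.

If some $b_{ii}=0$, then $\varpi$ is not optimal and $\Delta_p(B)=\Delta_p(B^T)=+\infty$, so both comparisons are strict. Otherwise $C=T^{-1}|B|$ and $C'=|B|T^{-1}$ are positive scalings of $W$ with unit diagonal, and (2.1) gives

$$\Delta_p(B)^p-\Delta_p(M)^p=\|C\|_{F_p}^p-\|W\|_{F_p}^p,$$

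$$\Delta_p(B^T)^p-\Delta_p(M^T)^p=\|C'\|_{F_p}^p-\|W\|_{F_p}^p .$$

By Lemma 3.2, these differences are positive for large $p$ unless $C=W$ or $C'=W$, respectively. Either equality makes the corresponding difference zero and gives $W$ a unit diagonal, so that $\varpi$ is optimal. This proves (a) and (b).

In (c) we have $TW=|B|=WT$. Writing $T=\operatorname{diag}(t)$, we get $t_i=t_j$ whenever $w_{ij}\ne0$. Suppose that $m_{jk}\neq0$. Then row $j$ of $|M|$, which is some row $i$ of $W$, is nonzero in columns $j$ and $k$, so $t_j=t_i=t_k$. Thus $T$ commutes with $M$. If $M$ is irreducible, then its graph is connected and all the $t_j$ are equal.

Finally, if $D_1,D_2$ have positive diagonals, then each entry of $B$ is a positive multiple of the corresponding entry of $N$, so the moduli can be removed. ∎

### 3.3. The equality cases

The statement printed in [3, Thm. 3.8] differs from Theorem 3.4 in three details. In each, a literal reading of the printed statement is false, and Theorem 3.4 contains what the argument in [3] establishes. In the first two examples below,

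$$A=M=\begin{bmatrix}1&1/2\\ 1/2&1\end{bmatrix},\qquad \pi=\varpi=\mathrm{id}.$$

1. *Signs.* The identities in [3] are written without moduli, although $D_1,D_2$ may have negative entries. The matrix $B=M\operatorname{diag}(1,-1)$ ties with $M$ but is not of the form $\operatorname{diag}(t)M$. The verbal conclusion of [3] does hold for all signs: in the exceptional case of (a), $T^{-1}B$ has modulus $|N|$, so $B$ is a row scaling of a max-balanced Hungarian matrix of the form (1.1).

2. *Rows and columns.* Display (3.7) of [3] asserts both $M\prec_\Delta B$ and $M^T\prec_\Delta B^T$ unless $B$ is a scalar multiple of $N$. However, $B=\operatorname{diag}(1,2)M$ has the same row measure as $M$. The word "and" must be read as "or", as in (c). Parts (a) and (b) determine exactly when both comparisons are strict.

3. *Irreducibility.* The hypothesis in [3] is that $A$ is irreducible, but the proof there uses the irreducibility of $M$. The irreducible matrix $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ can be reordered to $M=\operatorname{diag}(1,1)$, and $B=\operatorname{diag}(1,2)$ ties with $M$ in both measures without being a scalar multiple of it. So the hypothesis on $M$ in (c) cannot be replaced by the irreducibility of $A$. Parts (a) and (b) need neither.

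## 4. Conclusion

We have proved the optimality theorem for max-balanced Hungarian scalings directly from the definitions. Lemma 3.1 combines the two defining conditions into an inequality that survives any reordering of the rows. Lemma 3.2 applies it once, to show that in any rescaling to unit diagonal one of the largest entries that change must increase. Theorem 3.4 follows on dividing the rows, or the columns, of a competitor by its diagonal entries. The same argument identifies the competitors that tie and gives, in (3.3), an explicit threshold for $p$ in each strict comparison with a competitor whose diagonal has no zeros.
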